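# Random Subspace Detours: Transport Maps that are Nearly Optimal in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monge-Knothe map transports one measure on $\mathbb R^d$ to another by matching first their marginals on a $k$-dimensional subspace, then their conditionals on the orthogonal fibers. Muzellec and Cuturi proposed these "subspace detours" as a substitute for the optimal map, without a bound on their extra cost. We determine this cost for smooth, strongly log-concave measures. If $d-k\ge3$, the detour through a uniformly random subspace costs on average at most $1+Ck/(d-k)$ times the optimum, where $C$ depends only on the condition number. Up to the value of $C$, this cannot be improved even by choosing the best subspace. If $d-k\le2$, a case that includes the Knothe-Rosenblatt map, no choice of subspace or basis gives a bounded ratio. We also prove that random projection and random conditioning are Lipschitz operations with respect to the Wasserstein distance, with constants that depend on the dimensions only through $d/(d-k)$. This gives constant-factor guarantees without log-concavity.

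## 1 Introduction

In high dimension, a transport map is often built in stages: some coordinates are matched first, and the others are matched conditionally on them. The Knothe-Rosenblatt (KR) map does this one coordinate at a time, and its block versions are a standard tool for conditional sampling [4]. Muzellec and Cuturi [19] used the same idea to approximate optimal transport (OT). Their Monge-Knothe (MK) map solves OT between the marginals on a subspace $E$, and then between the conditionals. They showed that it is the cheapest extension of the optimal map on $E$, and computed it for Gaussians. Their aim was a map that is nearly optimal on the whole space, but they left open whether, and for which $E$, this is achieved.

**The Cost of Triangular Maps.** KR and MK maps are limits of optimal maps for degenerate costs [10, 19], which does not bound their Euclidean cost. Talagrand's inequality bounds the KR cost by a relative entropy [22, 6], which can exceed the optimal cost by an arbitrary factor. The closest comparisons concern the adapted Wasserstein distance, the least cost of a coupling that respects a fixed ordering of blocks of coordinates. Blanchet, Larsson, Park and Wiesel [5] bound it by a fractional power of $W_1$. Acciaio, Hou and Pammer [1] obtain the power $j/(j+1)$ for densities with $j$ derivatives, and show that it is sharp. These Hölder bounds give no approximation ratio.

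**Our approach.** We draw $E$ at random. This turns the Hölder comparison into a linear one, with a ratio close to one. Over pairs of log-concave measures with condition number $\kappa>1$, and for $d-k\ge3$, we prove
$$1+\frac{k}{d-k-2}\ \le\ \sup_{\mu\ne\nu}\ \inf_E\frac{\mathrm{MK}_E^2(\mu,\nu)}{W_2^2(\mu,\nu)}\ \le\ \sup_{\mu\ne\nu}\ \mathbb E_E\frac{\mathrm{MK}_E^2(\mu,\nu)}{W_2^2(\mu,\nu)}\ \le\ 1+C_\kappa\frac{k}{d-k}.$$
Both suprema are infinite when $d-k\le2$.

Heuristically, removing a small perturbation of frequency $\xi$ by moving mass only along $E^\perp$ multiplies the cost by $|\xi|^2/|P_{E^\perp}\xi|^2$. The mean of this factor is $1+k/(d-k-2)$. Linearization does not prove the upper bound, because in high dimension the two measures are typically almost mutually singular. We instead compare $W_2^2$ with an integral of relative entropies along the heat flow, and then compare smoothing along random lines with isotropic smoothing.

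**Paper Structure.** Section 2 collects background, and Section 3 states the upper bounds. Section 4 derives them from three propositions, two of which are proved in the supplementary material. Section 5 proves the lower bounds.

**Notations.** $E$ is a subspace of dimension $1\le k<d$, $F=E^\perp$ and $m=d-k$. We write $x_E=P_Ex$ for the orthogonal projection. For $X\sim\mu$, $\mu_E$ is the law of $X_E$, and $\mu_z$ is the law of $X_F$ given $X_E=z$. Random subspaces and random unit vectors $\theta$ are uniformly distributed. We set $\gamma_\Sigma=\mathcal N(0,\Sigma)$, and $\|\cdot\|$ is the Frobenius norm. The letter $C$ denotes universal constants. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le C\kappa^Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. No implicit constant in the upper bounds depends on a dimension.

## 2 Background: Detours, Log-Concavity and Relative Entropy

**Monge-Knothe Maps.** Let $\mu=e^{-V}$ and $\nu=e^{-U}$ be probability densities with finite second moments. Let $T=\nabla\varphi$ be the optimal (Brenier) map from $\mu$ to $\nu$, and set
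$$u=T-\mathrm{Id},\qquad \mathcal W^2=W_2^2(\mu,\nu)=\int|u|^2d\mu.$$
Let $S$ be the Brenier map from $\mu_E$ to $\nu_E$. A coupling $(X,Y)$ of $\mu$ and $\nu$ is *$E$-optimal* if $Y_E=S(X_E)$. The cheapest such coupling is given by the MK map $T_E$ [19, Section 3], and its cost is
$$\mathrm{MK}_E^2=W_2^2(\mu_E,\nu_E)+\int W_2^2(\mu_z,\nu_{S(z)})\,d\mu_E(z).$$
Projecting the optimal coupling controls the first term:
$$W_2^2(\mu_E,\nu_E)\le\int|P_Eu|^2d\mu,\qquad \mathbb E_E\int|P_Eu|^2d\mu=\frac kd\,\mathcal W^2.\tag{1}$$

**Definition 1** (Smooth and Well-Conditioned Measures). A probability density $e^{-V}$ with finite second moment and $V\in C^2(\mathbb R^d)$ is *$\beta$-smooth* if $-\beta I\preceq\nabla^2V\preceq\beta I$. It belongs to $\mathcal C_\kappa$ if $I\preceq\nabla^2V\preceq\kappa I$.

Cost ratios are invariant under dilation, so $\mathcal C_\kappa$ covers all pairs with Hessians between $\alpha I$ and $\kappa\alpha I$. Conditioning on an affine subspace preserves $\mathcal C_\kappa$.

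**Classical Results.** We use the following facts.

- **(a)** If $\mu,\nu\in\mathcal C_\kappa$, then $T$ is a $C^1$ diffeomorphism and $\kappa^{-1/2}I\preceq DT\preceq\kappa^{1/2}I$. It is $C^\infty$ if $V$ and $U$ are [9, 12, 13].
- **(b)** The log-Sobolev inequality LSI($\alpha$) for $\nu$ reads $\mathrm{KL}(\rho|\nu)\le\frac1{2\alpha}\int|\nabla\log(\rho/\nu)|^2d\rho$. It implies Talagrand's inequality $W_2^2(\rho,\nu)\le\frac2\alpha\mathrm{KL}(\rho|\nu)$ and Poincaré's inequality $\mathrm{Var}_\nu g\le\frac1\alpha\int|\nabla g|^2d\nu$. Measures in $\mathcal C_\kappa$ satisfy LSI(1) [3, 20].
- **(c)** Convolution with $\gamma_\Sigma$ preserves strong log-concavity and the bound $\nabla^2V\preceq\beta I$. If $\nabla^2V\succeq aI$ and $1+as>0$, the potential of $\mu*\gamma_{sI}$ has Hessian at least $\frac a{1+as}I$ [8].
- **(d)** For probability measures $p,q$, one has $W_2(p,q)\le2\sup\{\int g\,d(q-p):\int|\nabla g|^2dp\le1\}$ [21].

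The next three lemmas are elementary. The first is a known stability argument (see [14]), and the third is the computation behind Talagrand's inequality [22].

**Lemma 1** (Excess Cost). *If $\mu,\nu\in\mathcal C_\kappa$, every coupling satisfies $\mathbb E|X-Y|^2-\mathcal W^2\asymp\mathbb E|Y-T(X)|^2$.*

*Proof.* The left side equals $2\mathbb E[\varphi(X)+\varphi^*(Y)-X\cdot Y]$. The bracket is the Bregman divergence of $\varphi^*$ between $Y$ and $T(X)$. Apply (a). $\blacksquare$

**Lemma 2** (Changing the Target Fiber). *Let $\nu$ be $\beta$-smooth, let all $\nu_z$ satisfy LSI($\alpha$), and set $\kappa=\beta/\alpha$. Let $X\sim\mu$, and let $Z$ have law $\nu_{R(z)}$ given $X_E=z$, for some map $R:E\to E$. Then one can construct $Y$ such that $(X,Y)$ is $E$-optimal and $\mathbb E|Y_F-Z|^2\le\kappa^2\int|R-S|^2d\mu_E$. In particular,*
$$\mathrm{MK}_E^2\le(1+2\kappa^2)W_2^2(\mu_E,\nu_E)+2\int W_2^2(\mu_z,\nu_z)\,d\mu_E(z).\tag{2}$$

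*Proof.* We have $|\nabla\log(\nu_z/\nu_{z'})|\le\beta|z-z'|$, so (b) gives $W_2(\nu_z,\nu_{z'})\le\kappa|z-z'|$. Given $X_E=z$, set $Y_E=S(z)$ and couple $Y_F\sim\nu_{S(z)}$ optimally with $Z$. For (2), take $R=\mathrm{Id}$ and couple $Z$ optimally with $X_F$ in each fiber. $\blacksquare$

**Lemma 3** (Entropy of a Push-Forward). *Let $\mu,\nu$ be $\beta$-smooth. Set $f=U-V$, $\Lambda(M)=\operatorname{tr}M-\log\det(I+M)$ and $B(x,v)=U(x+v)-U(x)-\nabla U(x)\cdot v$. If $\mathrm{Id}+v$ is a bi-Lipschitz bijection with positive Jacobian, then*
$$\mathrm{KL}(\mu|\nu)-\mathrm{KL}\big((\mathrm{Id}+v)_\sharp\mu\,|\,\nu\big)=-\int\big[v\cdot\nabla f+B(x,v)+\Lambda(Dv)\big]d\mu.\tag{3}$$
*If $\mu,\nu\in\mathcal C_\kappa$, then*
$$\mathrm{KL}(\mu|\nu)\asymp\mathrm{KL}(\nu|\mu)\asymp\int(|u|^2+\|Du\|^2)\,d\mu.\tag{4}$$

*Proof.* By change of variables, the left side of (3) is $\int[U(x)-U(x+v)+\log\det(I+Dv)]\,d\mu$. Now use $\int\operatorname{div}v\,d\mu=\int\nabla V\cdot v\,d\mu$.

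Applying (3) to the pair $(\mu,\mu)$ with $v=u$, and using (a), gives the estimate of $\mathrm{KL}(\nu|\mu)$. By (a), exchanging $\mu$ and $\nu$ changes the last integral in (4) by a factor $\asymp1$. $\blacksquare$

## 3 The Price of a Random Detour

**Theorem 1** (Near-Optimality). *Let $\mu,\nu\in\mathcal C_\kappa$ and $d-k\ge3$. With a constant $C_\kappa\le C\kappa^C$,*
$$\mathbb E_E\,\mathrm{MK}_E^2\le\Big(1+C_\kappa\frac k{d-k}\Big)\mathcal W^2,\qquad \mathbb E_E\int|T_E-T|^2d\mu\le C_\kappa\frac k{d-k}\,\mathcal W^2.$$

Since $\mathrm{MK}_E\ge\mathcal W$, Markov's inequality shows that the relative excess cost is at most $C_\kappa k/(\eta(d-k))$ with probability at least $1-\eta$. For fixed $\kappa$, any $o(d)$ random directions can therefore be matched first at vanishing relative cost. The MK coupling is admissible for the adapted 2-Wasserstein distance with blocks $(E,F)$, so the bound holds for that distance too.

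**Beyond Log-Concavity.** The second theorem needs no convexity, and only smoothness is asked of the source.

**Theorem 2** (Random Projection and Conditioning are Lipschitz). *Let $\mu,\nu$ be $\beta$-smooth and $d-k\ge3$. Then*
$$\mathbb E_E\,\mathrm{KL}(\mu_E|\nu_E)\le C\beta\,\frac d{d-k}\,\mathcal W^2.$$
*Suppose also that the conditionals of $\nu$ on affine subspaces satisfy LSI($\alpha$), with $\kappa=\beta/\alpha\ge1$. Then*
$$\mathbb E_E\int W_2^2(\mu_z,\nu_z)\,d\mu_E(z)\le C\kappa\,\frac d{d-k}\,\mathcal W^2,\qquad \mathbb E_E\,\mathrm{MK}_E^2\le C\kappa^2\frac d{d-k}\,\mathcal W^2.$$

The LSI hypothesis holds with dimension-free constants for bounded perturbations of strongly convex potentials [3]. It also holds for isotropic Gaussian smoothings of measures supported in a fixed ball [11]. In Bayesian terms, the second inequality says that the posterior given $k$ noiseless random linear measurements is, in mean square, a Lipschitz function of the prior.

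## 4 From Random Lines to Random Subspaces

Define
$$K(\Sigma)=\mathrm{KL}(\mu*\gamma_\Sigma\,|\,\nu*\gamma_\Sigma),\qquad \mathcal D_E(\mu,\nu)=\mathrm{KL}(\mu_E|\nu_E)+\int W_2^2(\mu_z,\nu_z)\,d\mu_E(z).$$
By data processing, $K$ is nonincreasing for the positive semidefinite order.

**Transport Cost as an Integral of Entropies.** We first differentiate $W_2$ along a diffusion, as in [7], and identify the dissipation with a relative entropy.

**Proposition 1** (Heat Flow Representation). *(i) If $\mu,\nu$ are $\beta$-smooth, then $\int_0^{1/(2\beta)}K(sI)\,ds\le e\,\mathcal W^2$. (ii) If $\mu,\nu\in\mathcal C_\kappa$, then $\int_0^1K(sI)\,ds\asymp\mathcal W^2$.*

*Proof.* Let $\mu_s=e^{-V_s}$ and $\nu_s=e^{-U_s}$ be the convolutions with $\gamma_{sI}$. Let $T_s=\mathrm{Id}+u_s$ be their Brenier map and $\omega(s)=W_2^2(\mu_s,\nu_s)$. The two curves solve continuity equations with Lipschitz velocities $\frac12\nabla V_s$ and $\frac12\nabla U_s$. By [24, Theorem 23.9], $\omega$ is absolutely continuous and, for almost every $s$,
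$$\omega'(s)=\int u_s\cdot(\nabla U_s\circ T_s-\nabla V_s)\,d\mu_s.$$
The symmetrized entropy $J(s)=\mathrm{KL}(\mu_s|\nu_s)+\mathrm{KL}(\nu_s|\mu_s)$ equals
$$\int\big[V_s\circ T_s-V_s+U_s-U_s\circ T_s\big]\,d\mu_s.$$
Expand $V_s$ at $x$ and $U_s$ at $T_s(x)$. If $\mu_s,\nu_s$ are $b$-smooth, this gives $|J+\omega'|\le b\,\omega$.

In (i), fact (c) allows $b=2\beta$. Hence $e^{-2\beta s}J\le-(e^{-2\beta s}\omega)'$, and we integrate.

In (ii), the Hessians lie between $\frac12I$ and $\kappa I$, so (4) gives $J\asymp K(sI)\gtrsim\omega$. Also $\omega'\le0$, because convolution contracts $W_2$. Thus $K(sI)\asymp\omega-\omega'$. Finally, $\int_0^1(\omega-\omega')=\omega(0)+\int_0^1\omega-\omega(1)$ lies between $\omega(0)$ and $2\omega(0)$. $\blacksquare$

Convolution with $\gamma_{sP_F}$ acts separately on each fiber. For $\mu,\nu\in\mathcal C_\kappa$, the chain rule and Proposition 1(ii) in each fiber therefore give
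$$\mathcal D_E(\mu,\nu)\asymp\int_0^1K(sP_F)\,ds.\tag{5}$$

**Smoothing Along a Random Line.** Noise along one known random line dissipates a fixed fraction of the entropy dissipated by isotropic noise of the same total variance.

**Proposition 2** (Lines versus Isotropic Noise). *Let $\mu,\nu$ be strongly log-concave and $\kappa$-smooth, with $\kappa\ge1$. There is $c\in(0,1)$, depending only on $\kappa$ and with $c\gtrsim1$, such that for all $s\in(0,1]$,*
$$\mathbb E_\theta K(s\theta\theta^\top)\le(1-c)K(0)+c\,K\big(\tfrac sdI\big).$$

The proof is in Supplement A. Related ideas appear in the analysis of hit-and-run, where entropy contraction is proved by transport [2] and spectral gaps by dual vector fields [17].

**The Two Extreme Cases.** Iterating Proposition 2 leaves a small multiple of $K(0)$, which is not bounded by any multiple of $\mathcal W^2$. The next result, proved in Supplement B, handles the high frequencies responsible for this.

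**Proposition 3** (Codimension Three and Dimension One). *Let $\mu,\nu\in\mathcal C_\kappa$ and $d\ge4$. (i) If $m=3$, then $\mathbb E_E\mathcal D_E(\mu,\nu)\lesssim d\,\mathcal W^2$. (ii) If $k=1$, then $\mathbb E_E\mathrm{MK}_E^2-\mathcal W^2\lesssim\mathcal W^2/d$.*

*Proof of Theorem 2.* **Step 1.** We show that for $\mu,\nu\in\mathcal C_\kappa$,
$$\mathbb E_E\mathcal D_E(\mu,\nu)\lesssim\frac dm\mathcal W^2.\tag{6}$$
By Proposition 3(i), we may assume $r=m-3\ge1$, so that $r\ge m/4$. Generate $F$ as the span of a random 3-dimensional subspace $F_0$ and random unit vectors $\theta_1,\dots,\theta_r$, all independent. Let $\Theta=\sum_i\theta_i\theta_i^\top$.

For a universal $C_0\ge2$, the event $\Omega=\{\|\Theta\|_{\rm op}>C_0-1\}$ has probability at most $2e^{-d}$ [23, Theorem 4.6.1]. Outside $\Omega$ we have $P_{F_0}+\Theta\preceq C_0P_F$. For $s\in(0,1]$ and $t=s/C_0$, it follows that
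$$K(sP_F)\le K(tP_{F_0}+t\Theta)+\mathbf 1_\Omega K(tP_{F_0}).$$

By (c), Proposition 2 applies to $(\mu*\gamma_\Sigma,\nu*\gamma_\Sigma)$ for every $\Sigma$. Apply it to each $\theta_i$ in turn, with the others fixed. With $N\sim\mathrm{Binomial}(r,c)$, and conditionally on $F_0$,
$$\mathbb E\,K(tP_{F_0}+t\Theta)\le\mathbb E\,K\Big(tP_{F_0}+\frac{Nt}dI\Big)\le K\Big(\frac{crt}{2d}I\Big)+\frac4{cr}K(tP_{F_0}).$$
The last step uses Chebyshev's inequality for the event $N<cr/2$. Since $\Omega$ is independent of $F_0$, integrating over $s$ gives
$$\mathbb E\int_0^1K(sP_F)\,ds\lesssim\frac dm\int_0^1K(sI)\,ds+\frac1m\,\mathbb E\int_0^1K(sP_{F_0})\,ds.$$
The first term is $O(\frac dm\mathcal W^2)$ by Proposition 1(ii). So is the second, by (5) and Proposition 3(i). Now (5) gives (6).

**Step 2.** We reduce the general case to $\kappa=3$ by passing to Gaussian posteriors, as the proximal sampler does [18]. By dilation, assume $\beta=1$. Let $Y=X+G/\sqrt2$, with $G$ an independent standard Gaussian. Let $\mu^y$ and $\nu^y$ be the laws of $X$ given $Y=y$ under the priors $\mu$ and $\nu$. Both belong to $\mathcal C_3$. Expectations over $(X,Y)$ are taken under the prior $\mu$.

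Let $G'$ be another independent standard Gaussian. The pair $(Y,X+\sqrt sG')$ has a sufficient statistic equal to $X$ plus isotropic Gaussian noise of variance $s/(1+2s)$. For $s\le1$, the chain rule thus gives
$$\mathbb E_Y\,\mathrm{KL}(\mu^Y*\gamma_{sI}\,|\,\nu^Y*\gamma_{sI})\le K(sI/3).$$
Apply Proposition 1(ii) to the posteriors and Proposition 1(i) to $(\mu,\nu)$. This yields $\mathbb E_YW_2^2(\mu^Y,\nu^Y)\le C\mathcal W^2$. Monotonicity and Proposition 1(i) also give $K(I/2)\le2e\mathcal W^2$. By (6) with $\kappa=3$,
$$\mathcal R_E:=K(I/2)+\mathbb E_Y\mathcal D_E(\mu^Y,\nu^Y)\quad\text{satisfies}\quad\mathbb E_E\mathcal R_E\le C\frac dm\mathcal W^2.$$

By the chain rule, $\mathcal R_E$ is the relative entropy between the two laws of $(X_E,Y)$, plus $\mathbb E\,W_2^2(\mu^Y_{X_E},\nu^Y_{X_E})$. Introduce the mixture $\rho_z=\mathbb E[\nu_z^Y\mid X_E=z]$. Apply the chain rule and data processing to the first term, and convexity of $W_2^2$ to the second:
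$$\mathcal R_E\ge\mathrm{KL}(\mu_E|\nu_E)+\int\big[\mathrm{KL}(\rho_z|\nu_z)+W_2^2(\mu_z,\rho_z)\big]d\mu_E(z).$$
This proves the first claim. Talagrand's inequality for $\nu_z$ and the triangle inequality prove the second. The third follows from (1) and (2). $\blacksquare$

*Proof of Theorem 1.* By Lemma 1, it suffices to bound the cost. Let $C_1\lesssim1$ be the constant in Proposition 3(ii). If $C_1k>m$, then $d/m\lesssim k/m$ and Theorem 2 applies. Assume now that $C_1k\le m$.

Let $\theta_1,\dots,\theta_k$ be a random orthonormal frame, $E_j=\operatorname{span}(\theta_1,\dots,\theta_j)$ and $E=E_k$. Let $R_j$ be the KR map from $\mu_{E_j}$ to $\nu_{E_j}$ in this frame. Disintegrating over $E_j$, set
$$a_j=\int|R_j(z)-z|^2d\mu_{E_j}(z),\qquad b_j=\int W_2^2(\mu_z,\nu_{R_j(z)})\,d\mu_{E_j}(z),$$
with $a_0=0$ and $b_0=\mathcal W^2$.

Passing from $j$ to $j+1$ replaces the Brenier map of each pair $(\mu_z,\nu_{R_j(z)})$ by its MK map through $\mathbb R\theta_{j+1}$. These measures belong to $\mathcal C_\kappa$ in dimension $d-j\ge m+1\ge4$, and $\theta_{j+1}$ is conditionally uniform in $E_j^\perp$. Proposition 3(ii) and (1) give
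$$\mathbb E(a_{j+1}+b_{j+1})\le\Big(1+\frac{C_1}m\Big)\mathbb E(a_j+b_j),\qquad \mathbb Ea_{j+1}\le\mathbb Ea_j+\frac{\mathbb Eb_j}m.$$
Since $C_1k\le m$, we obtain
$$\mathbb E(a_k+b_k)\le\Big(1+\frac{2C_1k}m\Big)\mathcal W^2,\qquad\mathbb Ea_k\le\frac{3k}m\mathcal W^2.\tag{7}$$

Fix the frame, and let $(X,Y')$ be the resulting coupling of cost $a_k+b_k$. Optimality of $S$ gives $\int|R_k-S|^2d\mu_E\le4a_k$. Lemma 2 then provides an $E$-optimal coupling $(X,Y)$ with $\mathbb E|Y-Y'|^2\lesssim a_k$. Using Lemma 1 twice,
$$\mathrm{MK}_E^2-\mathcal W^2\lesssim\mathbb E|Y'-T(X)|^2+a_k\lesssim(a_k+b_k-\mathcal W^2)+a_k.$$
Average over the frame and apply (7). $\blacksquare$

**Corollary 1** (One-Dimensional Transport on $E$ Suffices). *Theorem 1 remains true if $S$ is replaced by the KR map in a random orthonormal basis of $E$.*

*Proof.* If $C_1k\le m$, use (7). Otherwise, recall that the KR cost to a measure whose potential has Hessian at least $I$ is at most twice the relative entropy [22, 6]. This applies to $\nu_E$ by [8], so $a_k\le2\mathrm{KL}(\mu_E|\nu_E)$. As in Lemma 2, $b_k\le2\kappa^2a_k+2\mathcal D_E(\mu,\nu)$. Conclude with (6) and Lemma 1. $\blacksquare$

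In particular, one- and three-dimensional OT problems are enough to build a map whose expected cost is within a factor $O(d)$ of the optimum.

## 5 Limits of Subspace Selection

Muzellec and Cuturi also proposed to optimize over $E$. This can help for particular pairs. Between Gaussians, for instance, any span of eigenvectors of the constant matrix $DT$ gives $\mathrm{MK}_E=\mathcal W$. In the worst case, however, selection improves only the constant.

Call a coupling *$E$-triangular* if $Y_E$ is conditionally independent of $X$ given $X_E$. This includes $E$-optimal couplings and adapted couplings. It also includes the KR map in any orthonormal basis whose first $k$ vectors span $E$.

**Theorem 3** (Lower Bound for Every Subspace). *Let $\kappa>1$. Let $M<1+\frac k{d-k-2}$ if $d-k\ge3$, and let $M<\infty$ be arbitrary if $d-k\le2$. There are distinct $\mu,\nu\in\mathcal C_\kappa$ such that, for every $k$-dimensional $E$, every $E$-triangular coupling costs more than $M\mathcal W^2$.*

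*Proof.* Take $\mu=\mathcal N(0,\kappa^{-1/2}I)$ and a nonzero $a\in C_c^\infty((1,2))$. For $\eta,R,\varepsilon>0$, set
$$\psi(x)=R^{-1}a(|x|)\sin(R|x|),\qquad\nu=(\mathrm{Id}+\varepsilon\nabla\psi)_\sharp\mu.$$
For fixed $R$ and small $\varepsilon$, we have $\nu\in\mathcal C_\kappa$, and $\mathrm{Id}+\varepsilon\nabla\psi$ is the Brenier map. Thus $\mathcal W=\varepsilon\|\nabla\psi\|_2$, with norms taken in $L^2(\mu)$. Both measures are rotation invariant, so we may fix $E$.

Use the test function $g=b\psi$, where $b(x)=(\eta+|x_F|^2/|x|^2)^{-1}$. Suppose that an $E$-triangular coupling costs at most $M\mathcal W^2$. Expanding $\int g\,d(\nu-\mu)$ along this coupling and along the Brenier map gives
$$\varepsilon\langle\nabla g,\nabla\psi\rangle=\mathbb E[\nabla g(X)\cdot(Y-X)]+o(\varepsilon).$$
By triangularity, $\nabla_Eg(X)$ may be replaced here by $\bar g=\mathbb E[\nabla_Eg(X)\mid X_E]$. If such couplings exist for arbitrarily small $\varepsilon$, Cauchy-Schwarz yields
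$$M\ge\frac{\langle\nabla g,\nabla\psi\rangle^2}{\|\nabla\psi\|_2^2\,\big(\|\nabla_Fg\|_2^2+\|\bar g\|_2^2\big)}.\tag{8}$$

As $R\to\infty$, we have uniformly
$$\nabla\psi=a(|x|)\cos(R|x|)\frac{x}{|x|}+o(1),\qquad \nabla g=b\nabla\psi+o(1).$$
Given $X_E$, the variable $|X|$ has a density. Hence $\|\bar g\|_2\to0$, by the Riemann-Lebesgue lemma and dominated convergence. Since $|X|$ and $\theta=X/|X|$ are independent, the right side of (8) tends to
$$\frac{(\mathbb E\,b(\theta))^2}{\mathbb E[b(\theta)^2|\theta_F|^2]}\ge\mathbb E\,b(\theta).$$
As $\eta\to0$, $\mathbb E\,b(\theta)$ increases to $\mathbb E|\theta_F|^{-2}$. Because $|\theta_F|^2\sim\mathrm{Beta}(m/2,k/2)$,
$$\mathbb E|\theta_F|^{-2}=\frac{d-2}{m-2}=1+\frac k{m-2}\ \text{ if }m\ge3,\qquad \mathbb E|\theta_F|^{-2}=\infty\ \text{ if }m\le2.\tag{9}$$
So (8) fails for small $\eta$ and then large $R$. Every sufficiently small $\varepsilon$ gives the required pair. $\blacksquare$

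**The Role of the Hypotheses.** Randomness is needed in Theorem 1. For a fixed $E\ni e_1$, take $g=\psi=R^{-1}a(x)\sin(Rx_1)$, with a nonzero $a\in C_c^\infty$ that is odd in $x_F$. Then $\bar g=0$, and the right side of (8) diverges as $R\to\infty$.

Some regularity is also needed. If $\mu=\mathcal N(0,I)$ and $\nu$ is finitely supported, then for almost every $E$ the conditionals of $\nu$ are point masses. Thus $\mathrm{MK}_E^2\ge m$, however small $\mathcal W$ is.

**Conclusion and Future Work.** For well-conditioned log-concave measures, the worst-case relative excess cost of a subspace detour has order $k/(d-k)$ when $d-k\ge3$, and is infinite otherwise. A random subspace attains this order. These results concern densities and do not address estimation from samples. We do not know the best dependence on $\kappa$, or whether the ratio tends to one as $k/d\to0$ under the weaker hypotheses of Theorem 2.

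## Supplementary Material

Write $\delta(v)=\nabla V\cdot v-\operatorname{div}v$, so that $\int g\,\delta(v)\,d\mu=\int v\cdot\nabla g\,d\mu$. From now on $\mu$ and $\nu$ are strongly log-concave, so they have moments of all orders. Both proofs use the following standard estimates.

**Lemma 4** (Hardy Inequalities). *Let $\mu$ be strongly log-concave and $\kappa$-smooth. Let $v$ be a Lipschitz vector field, and let $g$ be locally Lipschitz with $g,\nabla g$ of polynomial growth. For any subspace $F$,*
$$\int|\nabla_FV|^2g^2d\mu\le4\int|\nabla_Fg|^2d\mu+2\kappa\dim F\int g^2d\mu,\tag{10}$$
$$\int|\nabla V|^4g^4d\mu\lesssim\int(|\nabla g|^4+d^2g^4)\,d\mu,\tag{11}$$
$$\int(\operatorname{div}v)^2d\mu\lesssim\int(\|Dv\|^2+d|v|^2)\,d\mu.\tag{12}$$

*Proof.* The left side of (10) equals $\int(g^2\Delta_FV+2g\nabla_Fg\cdot\nabla_FV)\,d\mu$. Apply Young's inequality. For (11), apply (10) with $F=\mathbb R^d$ to $|\nabla V|g^2$, and use Young's inequality again.

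For smooth compactly supported $v$, two integrations by parts give
$$\int\delta(v)^2d\mu=\int\big[\operatorname{tr}(Dv\,Dv)+v^\top\nabla^2Vv\big]\,d\mu.$$
Combining this with (10) for $g=|v|$ proves (12), which extends by density. $\blacksquare$

### A. Proof of Proposition 2

Let $\lambda=s/d$ and $f=U-V$, so that $\nabla f$ is $\kappa$-Lipschitz. Equip vector fields with the Hilbert norm
$$\|v\|_\lambda^2=\int(\lambda^{-1}|v|^2+\|Dv\|^2)\,d\mu.$$
Let $(\mathsf P_t)$ be the Langevin semigroup with generator $\Delta-\nabla V\cdot\nabla$, and define componentwise
$$\zeta=\int_0^\infty e^{-t/\lambda}\,\mathsf P_t\nabla f\,dt.$$
The resolvent equation gives $\langle\zeta,v\rangle_\lambda=\int v\cdot\nabla f\,d\mu$ for all $v\in H^1(\mu)$. Since $V$ is convex, synchronously coupled trajectories do not move apart. Hence $\zeta$ is $\kappa\lambda$-Lipschitz. It suffices to prove
$$K(0)-K(\lambda I)\ \lesssim\ \|\zeta\|_\lambda^2\ \lesssim\ K(0)-\mathbb E_\theta K(s\theta\theta^\top).$$

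**First inequality.** Let $X\sim\mu$ and $Y=X+\sqrt\lambda G$, and let $\mu^y,\nu^y$ be the corresponding posteriors. By the chain rule,
$$\Delta_0:=K(0)-K(\lambda I)=\mathbb E\,\mathrm{KL}(\mu^Y|\nu^Y).$$
The potentials of $\mu^y$ and $\nu^y$ differ by $f$ plus a constant. Their Hessians lie between $\lambda^{-1}I$ and $2\kappa\lambda^{-1}I$. Let $\mathrm{Id}+u^y$ be their Brenier map. By (3), in which $B,\Lambda\ge0$, and by (4) after dilation,
$$\int(\lambda^{-1}|u^y|^2+\|Du^y\|^2)\,d\mu^y\lesssim\mathrm{KL}(\mu^y|\nu^y)\le-\int u^y\cdot\nabla f\,d\mu^y.$$

Set $v(x)=\mathbb E\,u^{Y}(x)$, with $Y=x+\sqrt\lambda G$. The fields $u^y(x)$ are uniformly Lipschitz in $x$ and grow at most linearly in $(x,y)$. Differentiating under the Gaussian integral gives
$$Dv(x)=\mathbb E[Du^Y(x)]+\lambda^{-1/2}\,\mathbb E[u^Y(x)G^\top].$$
By Bessel's inequality, $\|\mathbb E[u^Y(x)G^\top]\|^2\le\mathbb E|u^Y(x)|^2$. Together with Jensen's inequality, this gives $\|v\|_\lambda^2\lesssim\Delta_0$. Therefore
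$$\Delta_0\le-\int v\cdot\nabla f\,d\mu=-\langle\zeta,v\rangle_\lambda\lesssim\|\zeta\|_\lambda\sqrt{\Delta_0}.$$

**Second inequality.** Fix $\theta$. By the chain rule, $K(0)-K(s\theta\theta^\top)$ is the mean relative entropy between two posteriors on the line $y+\mathbb R\theta$. Their potentials are $V+|x-y|^2/(2s)$ and $U+|x-y|^2/(2s)$, up to constants.

For $0<t\le1/(2\kappa)$, the displacement $-td\,(\zeta\cdot\theta)$ is $\frac12$-Lipschitz along each line. Apply (3) with this displacement, drop the nonnegative entropy of the push-forward, and average over $y$. Since $\Lambda(a)\le a^2$ for $|a|\le\frac12$,
$$K(0)-K(s\theta\theta^\top)\ge\int\Big[td\,(\zeta\cdot\theta)(\nabla f\cdot\theta)-\frac{\kappa t^2d^2}s(\zeta\cdot\theta)^2-t^2d^2(\theta^\top D\zeta\,\theta)^2\Big]d\mu.$$
For any matrix $M$, $\mathbb E(\theta^\top M\theta)^2\le((\operatorname{tr}M)^2+2\|M\|^2)/d^2$. The mean of the right side is thus at least
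$$t\|\zeta\|_\lambda^2-t^2\int\big[\kappa\lambda^{-1}|\zeta|^2+(\operatorname{div}\zeta)^2+2\|D\zeta\|^2\big]d\mu.$$
By (12) and $d\le\lambda^{-1}$, the last integral is $O(\|\zeta\|_\lambda^2)$. A sufficiently small $t\gtrsim1$ completes the proof. $\blacksquare$

### B. Proof of Proposition 3

Throughout, $\mu,\nu\in\mathcal C_\kappa$ and $d\ge4$. For $h\in L^2(\mu)$, define
$$\|h\|_F=\sup\Big\{\int hg\,d\mu:\ g\in C_c^\infty,\ \int(g^2+|\nabla_Fg|^2)\,d\mu\le1\Big\}\le\|h\|_{L^2(\mu)}.$$
Set $\ell(t)=\min(t^2,t^4)$. Lemma 5 reduces the problem to estimating a log-density ratio in this norm. Lemma 6 controls the linear part of that ratio, and Lemma 7 controls the remainder.

**Lemma 5** (Transport Within Fibers). *Let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^d$ with $P_E\Phi=P_E$ that is $\sqrt\kappa$-Lipschitz on each fiber. Suppose that $(\Phi^{-1})_\sharp\nu=e^h\mu$ with $h\in L^2(\mu)$. Then*
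$$\mathcal D_E(\Phi_\sharp\mu,\nu)\lesssim\|h\|_F^2+\int\ell(h)\,d\mu+\int_{h>1}e^hd\mu.$$

*Proof.* By Riesz representation, $\int hg\,d\mu=\int(ag+b\cdot\nabla_Fg)\,d\mu$ for some $a,b$ with $\int(a^2+|b|^2)\,d\mu=\|h\|_F^2$. Test with products $g_1(x_E)g_2(x_F)$, with $g_2$ in a countable dense family. For almost every $z$, this gives
$$\Big|\int hg\,d\mu_z\Big|\le r(z)\|g\|_{H^1(\mu_z)}\quad\text{for all }g\in H^1(\mu_z),\qquad\text{where }\int r^2d\mu_E=\|h\|_F^2.$$
Fix such a $z$, and write $p=\mu_z$ and
$$\epsilon=r(z)^2+\int\ell(h)\,dp+\int_{h>1}e^hdp.$$
Let $\hat h$ be $h$ truncated to $[-1,1]$. Define probability measures $\hat p=e^{\hat h}p/\hat Z$ and $\tilde p=e^hp/Z$. Then $\hat Z\in[e^{-1},e]$, $Z=(d\nu_E/d\mu_E)(z)$ and $\Phi_\sharp\tilde p=\nu_z$.

Since $(e^{\hat h}-1-h)^2\le C\ell(h)$,
$$\Big|\int(e^{\hat h}-1)g\,dp\Big|\le C\sqrt\epsilon\,\|g\|_{H^1(p)}.$$
Taking $g=1$ gives $(\hat Z-1)^2\le C\epsilon$. Taking $g$ of mean zero, and using Poincaré's inequality and (d), gives $W_2^2(p,\hat p)\le C\epsilon$.

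Let $\vartheta(t)=t-1-\log t\ge0$. A direct computation gives
$$\hat Z\big[\mathrm{KL}(\hat p|\tilde p)+\vartheta(Z/\hat Z)\big]=\int\big[e^{\hat h}(\hat h-h)-e^{\hat h}+e^h\big]dp\le\epsilon.$$
Indeed, the integrand vanishes if $|h|\le1$, is at most $|h|$ if $h<-1$, and is at most $e^h$ if $h>1$. By Talagrand's inequality for $\nu_z$,
$$W_2(\Phi_\sharp p,\nu_z)\le\sqrt\kappa\,W_2(p,\hat p)+\sqrt{2\mathrm{KL}(\hat p|\tilde p)}\lesssim\sqrt\epsilon.$$

For $s>0$ and $t\in[e^{-1},e]$, we have
$$\vartheta(st)=\vartheta(s)+\vartheta(t)+(s-1)(t-1)\le C\big(\vartheta(s)+(t-1)^2\big).$$
Hence $\vartheta(Z)\le C\epsilon$. Integrate over $z$, noting that $\int\vartheta(Z)\,d\mu_E=\mathrm{KL}(\mu_E|\nu_E)$. $\blacksquare$

The next lemma is a weighted version of the Fourier argument behind velocity averaging [15]. It is the step that requires codimension three.

**Lemma 6** (Averaging). *Let $v$ be a Lipschitz vector field. For a random 3-dimensional $F$ and a random unit vector $\theta$,*
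$$\mathbb E_F\|\delta(v)\|_F^2\lesssim d\int|v|^2d\mu,\qquad\mathbb E_\theta\|\delta(\theta\theta^\top v)\|_{\theta^\perp}^2\lesssim\frac1d\int|v|^2d\mu.$$

*Proof.* Let $\Pi=I$ in the first case. Let $\Pi=\theta\theta^\top$ and $F=\theta^\perp$ in the second. For all $\xi\in\mathbb R^d\setminus\{0\}$ and $y\in\mathbb C^d$, we claim that
$$\mathbb E\frac{|\xi\cdot\Pi y|^2}{|P_F\xi|^2}\le\Gamma|y|^2,\qquad\text{with }\Gamma=d-2\ \text{ and }\ \Gamma=12/d^2\ \text{ respectively}.\tag{13}$$
The first case follows from (9). In the second, take $\xi=e_1$. By symmetry, the quadratic form $y\mapsto\mathbb E[\theta_1^2|\theta\cdot y|^2/(1-\theta_1^2)]$ is diagonal. Its eigenvalue on $e_1^\perp$ is $\frac1{d(d-1)}$. By (9), its eigenvalue on $e_1$ is $\frac{d-2}{d-3}-1-\frac1d=\frac3{d(d-3)}$. This proves (13).

Let $g$ be admissible in the definition of $\|\cdot\|_F$. Set $\tilde g=ge^{-V/2}$ and $\tilde v=ve^{-V/2}$. By (10),
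$$\int\big(|\nabla_F\tilde g|^2+\tilde g^2|\nabla_FV|^2\big)dx\lesssim\dim F.$$
Moreover,
$$\int\delta(\Pi v)\,g\,d\mu=\int\Pi\tilde v\cdot\nabla\tilde g\,dx+\frac12\int\tilde g\;\Pi\tilde v\cdot\nabla V\,dx.$$
Apply Plancherel's theorem to the first integral, and Cauchy-Schwarz to both. With $\mathcal F$ the unitary Fourier transform,
$$\|\delta(\Pi v)\|_F^2\lesssim\dim F\left[\int\frac{|\xi\cdot\Pi\,\mathcal F\tilde v(\xi)|^2}{|P_F\xi|^2}d\xi+\int\frac{|\nabla V\cdot\Pi\tilde v|^2}{|P_F\nabla V|^2}dx\right].$$
By (13), the bracket has mean at most $2\Gamma\int|v|^2d\mu$. $\blacksquare$

From now on, let $A=DT$, $H=A-I=Du$ and $w=\nabla U\circ T-\nabla V$.

**Lemma 7** (Interpolation for Brenier Maps). *If $\mathcal W^2\le4d$, then*
$$\int\big(\|H\|^4+|u|^2|w|^2+|u|^4\big)d\mu\lesssim d\,\mathcal W^2.$$

*Proof.* We may assume that $V$ and $U$ are $C^\infty$. Indeed, mollifying them preserves $\mathcal C_\kappa$, the uniformly Lipschitz Brenier maps converge locally uniformly, and the left side is lower semicontinuous.

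Following Kolesnikov [16], we use the linearized Monge-Ampère operator
$$Lg=\operatorname{tr}(A^{-1}\nabla^2g)-\nabla U(T)\cdot\nabla g.$$
Integrating by parts under $\nu$ shows that $\int g_1Lg_2\,d\mu=-\int\nabla g_1\cdot A^{-1}\nabla g_2\,d\mu$ for compactly supported $g_1$. Differentiating $\log\det A=U(T)-V$ once and twice gives, entrywise,
$$Lu=w,\qquad LA=N+A\nabla^2U(T)A-\nabla^2V,\qquad N_{ij}=\operatorname{tr}(A^{-1}\partial_iA\,A^{-1}\partial_jA).$$

Let $g=\Lambda(H)\asymp\|H\|^2$, which is bounded. Set $\mathcal I=\int g^2d\mu$ and $\tau^2=\sum_i\|\partial_iA\|^2$. Then $|\nabla g|\lesssim\|H\|\tau$, and
$$Lg=\operatorname{tr}\big((I-A^{-1})LA\big)+\operatorname{tr}(A^{-1}N)=\operatorname{tr}N+O(d),\qquad\operatorname{tr}N\ge\tau^2/\kappa.$$
Multiply by $\eta^2g^2$, where $0\le\eta\le1$ is a cutoff, and integrate by parts. The term $-2\int\eta^2g\,\nabla g\cdot A^{-1}\nabla g\,d\mu$ is nonpositive, so
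$$\int\eta^2g^2\tau^2d\mu\lesssim d\,\mathcal I+\int\eta|\nabla\eta|\,g^2\|H\|\tau\,d\mu.$$
Absorb the last term by Young's inequality, and let $\eta\to1$ with $\nabla\eta\to0$ uniformly. This gives $\int g^2\tau^2d\mu\lesssim d\,\mathcal I$.

Next, test $Lu=w$ against $gu$. The bound just proved justifies removing the cutoff, and
$$\mathcal I\lesssim\int g\operatorname{tr}(HA^{-1}H)\,d\mu\lesssim\int\big(g|u||w|+|u|\,g\tau\big)d\mu.$$
With $\mathcal J=\int|u|^2|w|^2d\mu$, Cauchy-Schwarz gives
$$\mathcal I\lesssim\mathcal J+d\,\mathcal W^2.\tag{14}$$

Now test $Lu=w$ against $|w|^6w$. Since $\|Dw\|\lesssim\sqrt d$, we get $\int|w|^8d\mu\lesssim\sqrt d\int|w|^6\|H\|\,d\mu$. Hölder's inequality then gives $\int|w|^8d\mu\lesssim d^2\mathcal I$. Poincaré's inequality for $|u|^2$ gives
$$\int|u|^4d\mu\le\mathcal W^4+4\int|Hu|^2d\mu\lesssim d\,\mathcal W^2.$$
Therefore
$$\mathcal J\le\mathcal W\Big(\int|u|^4d\mu\Big)^{1/4}\Big(\int|w|^8d\mu\Big)^{1/4}\lesssim(d\,\mathcal W^2)^{3/4}\,\mathcal I^{1/4}.$$
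Together with (14), this yields $\mathcal I+\mathcal J\lesssim d\,\mathcal W^2$. $\blacksquare$

**Proof of Proposition 3(i).** If $\mathcal W^2>4d$, then Talagrand's inequality, the chain rule and (4) give
$$\mathcal D_E(\mu,\nu)\le2\mathrm{KL}(\mu|\nu)\lesssim\mathcal W^2+d\lesssim\mathcal W^2.$$
Otherwise, we apply Lemma 5 with $\Phi=\mathrm{Id}$ and $h=V-U$. The Monge-Ampère equation and a Taylor expansion of $U$ at $T(x)$ give
$$h=\delta(u)+q,\qquad q=\Lambda(H)+w\cdot u+O(|u|^2).$$
Also $|\nabla h|\lesssim|w|+|u|$. By Lemma 7, $\int(q^2+|u|^2|\nabla h|^2)\,d\mu\lesssim d\,\mathcal W^2$. Lemma 6 then gives $\mathbb E\|h\|_F^2\lesssim d\,\mathcal W^2$.

Let $\chi(t)=t^3/(1+t^2)$. It satisfies $t\chi(t)\asymp\ell(t)$ and $\chi^2+(\chi')^2\le C\ell$. Hence
$$\int\ell(h)\,d\mu\asymp\int h\chi(h)\,d\mu=\int\big[\chi'(h)\,u\cdot\nabla h+\chi(h)q\big]d\mu\lesssim\Big(d\,\mathcal W^2\int\ell(h)\,d\mu\Big)^{1/2}.$$
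So $\int\ell(h)\,d\mu\lesssim d\,\mathcal W^2$. Exchanging $\mu$ and $\nu$ gives the same bound for $\int\ell(h)\,d\nu$, which dominates $\nu(h>1)=\int_{h>1}e^hd\mu$. All three terms in Lemma 5 are thus $O(d\,\mathcal W^2)$ on average. $\blacksquare$

**Proof of Proposition 3(ii).** Centering both measures leaves $\mathrm{MK}_E^2-\mathcal W^2$ unchanged and does not increase $\mathcal W$. We may therefore assume that they are centered. Then $\mathcal W^2\le2d$, by the independent coupling and Poincaré's inequality.

Let $E=\mathbb R\theta$ and $u_\theta=u\cdot\theta$. Define
$$\Phi(x)=x+P_Fu(x)=T(x)-u_\theta(x)\,\theta.$$
On each fiber, $\Phi$ is the gradient of the restriction of $\varphi$, so Lemma 5 applies by (a). The cofactor formula gives $\det D\Phi=(\theta^\top A^{-1}\theta)\det A$. Consequently,
$$h=U(T)-U(\Phi)+\log\theta^\top A^{-1}\theta=\partial_\theta U(T)\,u_\theta-B_\theta+\log\theta^\top A^{-1}\theta,\qquad0\le B_\theta\le\tfrac\kappa2u_\theta^2.\tag{15}$$
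We show that each term in Lemma 5 has mean $O(\mathcal W^2/d)$. We use the spherical moment bounds
$$\mathbb E|H\theta|^4\le\frac{3\|H\|^4}{d^2},\qquad \mathbb E\big[(a\cdot\theta)^j(b\cdot\theta)^j\big]\le\frac{C|a|^j|b|^j}{d^j}\quad(j=2,4).$$

*First term.* Since $A^{-1}=I-H+HA^{-1}H$, we have $\log\theta^\top A^{-1}\theta=-\theta^\top H\theta+O(|H\theta|^2)$. Thus
$$h=\delta(\theta\theta^\top u)+q,\qquad q=(w\cdot\theta)u_\theta+O(u_\theta^2+|H\theta|^2).$$
Lemma 7 gives $\mathbb E_\theta\int q^2d\mu\lesssim\mathcal W^2/d$. Lemma 6 then gives $\mathbb E_\theta\|h\|_F^2\lesssim\mathcal W^2/d$.

*Second term.* Let $\bar u(y)=y-T^{-1}(y)=u(T^{-1}(y))$, and set
$$Q=(\partial_\theta U\,\bar u_\theta)^4+\bar u_\theta^4.$$
Apply (11) under $\nu$ to $g=|\bar u|$, whose gradient at $T(x)$ is $O(\|H(x)\|)$. With Lemma 7, this gives
$$\mathbb E_\theta\int Q\,d\nu\lesssim\frac1{d^4}\int|\nabla U|^4|\bar u|^4d\nu+\frac1{d^2}\int|\bar u|^4d\nu\lesssim\frac{\mathcal W^2}d.$$
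By (15), $\ell(h)\lesssim Q\circ T+|H\theta|^4$. Hence $\mathbb E_\theta\int\ell(h)\,d\mu\lesssim\mathcal W^2/d$.

*Third term.* Let $\mathcal B=\{x:\partial_\theta U(T(x))\,u_\theta(x)>1\}$. Outside $\mathcal B$, (15) gives $e^h\le e\sqrt\kappa$. That region therefore contributes $O(\mu(h>1))=O(\int\ell(h)\,d\mu)$.

For $x\in\mathcal B$, let $y=\Phi(x)$. Since $y\cdot\theta=x\cdot\theta$,
$$\bar u_\theta(y)=\theta\cdot\big[T^{-1}(y+u_\theta(x)\theta)-T^{-1}(y)\big].$$
By (a), it follows that $|u_\theta(x)|\le\sqrt\kappa\,|\bar u_\theta(y)|$. Also $|\partial_\theta U(T(x))|\le|\partial_\theta U(y)|+\kappa|u_\theta(x)|$. The inequality defining $\mathcal B$ thus forces $Q(y)\gtrsim1$, and
$$\int_{\mathcal B}e^hd\mu=\nu(\Phi(\mathcal B))\lesssim\int Q\,d\nu.$$

Lemma 5 now gives $\mathbb E_\theta\mathcal D_E(\Phi_\sharp\mu,\nu)\lesssim\mathcal W^2/d$.

To conclude, let $X\sim\mu$. Given $X_E=z$, couple $Z\sim\nu_z$ optimally with $P_F\Phi(X)=P_FT(X)$. Lemma 2 with $R=\mathrm{Id}$, together with (1), gives an $E$-optimal coupling $(X,Y)$ such that
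$$\mathbb E|Y-T(X)|^2\lesssim\mathcal D_E(\Phi_\sharp\mu,\nu)+\int u_\theta^2\,d\mu.$$
The right side has mean $O(\mathcal W^2/d)$ over $\theta$. By Lemma 1, $\mathbb E_\theta\mathrm{MK}_E^2-\mathcal W^2\lesssim\mathcal W^2/d$. $\blacksquare$
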